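# Fitting pure noise with the multi-frequency periodogram: the saturation threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-frequency periodogram measures how much of a time series can be explained by $n$ sinusoids with free frequencies. When $n$ is large enough it explains everything, even if the data are pure noise. We ask when this happens for $N$ evenly spaced samples of Gaussian white noise.

Two answers suggest themselves. A sinusoid has three parameters, which points to $n=N/3$. The Fourier expansion uses $N/2$ sinusoids. Both answers are wrong.

The main result is that saturation occurs sharply at $n\sim\rho N$, where $\rho$ is a constant satisfying $1/3<\rho\le 7/16$. Above this threshold the noise is fitted exactly, with probability tending to one. Below it, a positive fraction of the variance remains unexplained, however the frequencies are placed. In particular, a model with as many parameters as there are data points leaves a residual of order $N$.

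## 1 Introduction

A multi-periodic time series is usually analysed by adding sinusoids to a model for as long as the fit improves significantly. The statistic behind this procedure is the multi-frequency periodogram of Foster (1995). Baluev (2013a) estimated its false alarm probability for a fixed number $n$ of components. He also defined a normalized version $z_3$ for data of unknown noise level, which becomes infinite if the residuals vanish.

It is then natural to ask how many sinusoids it takes to fit noise completely. The normalization of $z_3$ in Baluev (2013a) counts $N-2n$ residual degrees of freedom, and that in Baluev (2013b) counts $N-3n-1$. Those papers use moderate $n$, where the difference matters little. Extrapolated to large $n$, the two counts place saturation at $N/2$ and at $N/3$.

The obstacle is that frequencies must be real. A Prony-type calculation fits generic data with about $N/3$ components, but their frequencies may be complex. The closest earlier work known to us concerns the analogous real Waring rank of binary forms. Blekherman (2015), proving a conjecture of Comon & Ottaviani (2012), showed that every rank from the generic complex one to the maximal one occurs on an open set of forms. This does not tell us which ranks are likely. Rank probabilities have been studied for some formats of order-three tensors (Bergqvist & Forrester 2011; Breiding, Eggleston & Rosana 2024). We know of no earlier improvement, by a multiple of $N$, on either of the bounds $N/3$ and $N/2$ for noise.

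In Section 2 we state the result and recast the fit as rational interpolation. In Section 3 we construct exact fits using a theorem of Wendel (1962). Section 4 gives a lemma on approximate fits, which Section 5 uses to show that the threshold is sharp. Sections 6 and 7 prove that it exceeds $1/3$, by a local modification argument of the kind introduced by Peierls (1936). Section 8 treats trends and real signals.

## 2 The multi-frequency fit and its saturation

Let $x_t$ be independent standard Gaussian variables at $N$ times with unit spacing. Let $\mathcal M_n\subset\mathbb R^N$ consist of the series

$$\mu_t=\sum_{j=1}^n (A_j\cos\omega_jt+B_j\sin\omega_jt),\qquad 0\le\omega_j\le\pi .$$

This set does not depend on the time origin, and other real frequencies add nothing to it. Put

$$\chi_n^2=\inf_{\mu\in\mathcal M_n}\|x-\mu\|^2,\qquad n_*=\min\{n:x\in\mathcal M_n\}.$$

The suprema of the two periodograms of Baluev (2013a) are

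$$\sup z=\tfrac12(\|x\|^2-\chi_n^2),\qquad \sup z_3=(N/2-n)\log(\|x\|^2/\chi_n^2)\quad(n<N/2).$$

**Theorem.** *There is a constant $\rho$, with $1/3<\rho\le7/16$, such that the following hold as $N\to\infty$.*

*(a) If $\alpha>\rho$, then $\mathbb P(x\in\mathcal M_{\lfloor\alpha N\rfloor})\to1$.*

*(b) If $0<\alpha<\rho$, there is $c>0$ such that $\mathbb P(\chi^2_{\lfloor\alpha N\rfloor}\ge cN)\to1$.*

*In particular, $n_*/N\to\rho$ in probability.*

The Fourier expansion splits $x$ into $\lceil N/2\rceil$ independent sinusoids, and replacing one of them changes $n_*$ by at most one. The bounded-differences inequality (McDiarmid 1989) therefore gives

$$\mathbb P(|n_*-\mathbb En_*|\ge s)\le2e^{-2s^2/N}.\tag{1}$$

We define $\rho=\limsup\mathbb En_*/N$. Then $\rho\le1/2$, and (a) follows from (1). It remains to prove (b) and the two bounds. Below, $C$ and $c$ denote positive constants independent of $N$.

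Centre the times at zero. The frequencies $\pi h/N$, $0<h<N$, form an *odd grid* and an *even grid*, according to the parity of $h$. Fix one grid $\theta_1,\dots,\theta_L$, so that $N/2-1\le L\le N/2$. Call $u_k=\cos\theta_k$ its *nodes*. The vectors

$$e_{1k}(t)=\sqrt{2/N}\cos\theta_kt,\qquad e_{2k}(t)=\sqrt{2/N}\sin\theta_kt$$

are orthonormal, so the $g_{rk}=\langle x,e_{rk}\rangle$ are independent standard Gaussians.

For a sinusoid $f$ of frequency $\omega$, summation by parts gives

$$2(\cos\omega-u_k)\langle f,e_{rk}\rangle=\big[f(t+1)e_{rk}(t)-f(t)e_{rk}(t+1)\big]_{t=-(N+1)/2}^{(N-1)/2}.$$

The four values of $e_{rk}$ on the right equal $\pm\gamma_{rk}$, where $\gamma_{rk}=e_{rk}((N-1)/2)$, with signs independent of $k$. Also $\gamma_{rk}\neq0$, since $e_{rk}$ cannot vanish at two consecutive times. Hence

$$(u_k-\cos\omega)\langle f,e_{rk}\rangle=\gamma_{rk}c_r,$$

with $c_1,c_2$ independent of $k$. For $\mu\in\mathcal M_n$ it follows that

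$$q(u_k)\langle\mu,e_{rk}\rangle=\gamma_{rk}\,p_r(u_k),\qquad q(u)=\prod_{j=1}^n(u-\cos\omega_j),\quad\deg p_r<n.\tag{2}$$

For even $N$ and the odd grid there is a converse. The $e_{rk}$ are then a basis, so $(A,B)\mapsto(c_1,c_2)$ is bijective for every $\omega\in(0,\pi)$ off the grid. Thus, if $q$ has $n$ simple roots in $(-1,1)$ avoiding the nodes, any $p_1,p_2$ of degree less than $n$ arise from some $\mu\in\mathcal M_n$.

## 3 Exact fits below the Fourier count

Wendel (1962) considered $L$ independent, symmetrically distributed random vectors in $\mathbb R^d$, any $d$ of which are almost surely linearly independent. He proved that they lie in a common half-space through the origin with probability $\mathbb P(\mathrm{Bin}(L-1,\frac12)<d)$. When they do not, they satisfy a linear relation with strictly positive coefficients.

Let $N=2L$, use the odd grid, and put $h_{rk}=g_{rk}/\gamma_{rk}$. Fix $m\ge1$ with $4m-2\le L$. Apply Wendel's theorem to the vectors

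$$(h_{rk}u_k^s)_{r=1,2;\ 0\le s\le2m-2}\in\mathbb R^{4m-2},\qquad k=1,\dots,L.$$

They are almost surely in general position. Indeed, each relevant determinant becomes a product of two Vandermonde determinants when half of the pairs $(h_{1k},h_{2k})$ are $(1,0)$ and the others are $(0,1)$. So, with probability $\mathbb P(\mathrm{Bin}(L-1,\frac12)\ge4m-2)$, there are $w_k>0$ such that

$$\sum_kw_kh_{rk}u_k^s=0\qquad(r=1,2;\ 0\le s\le2m-2).\tag{3}$$

Let $Q$ be the monic orthogonal polynomial of degree $m-1$ for the weights $w_k$ at the nodes. Put $K=\{k:Q(u_k)\ne0\}$ and $\Omega_K=\prod_{k\in K}(u-u_k)$. Define

$$q=\Omega_K\sum_{k\in K}\frac{w_kQ(u_k)}{u-u_k},\qquad p_r=\Omega_K\sum_{k\in K}\frac{w_kQ(u_k)h_{rk}}{u-u_k}.$$

Expand these sums at infinity. Orthogonality gives $\deg q=|K|-m$, and (3) gives $\deg p_r<|K|-m$. For $k\in K$,

$$p_r(u_k)=h_{rk}q(u_k),\qquad q(u_k)Q(u_k)=\Omega_K'(u_k)w_kQ(u_k)^2 .$$

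Thus $qQ$ alternates in sign along the nodes in $K$. Its degree is $|K|-1$, so all its roots are simple and lie between these nodes. The roots of $q$ also avoid the remaining nodes, which are roots of $Q$.

By the converse to (2), $|K|-m$ sinusoids reproduce $g_{rk}$ for all $k\in K$. A further $L-|K|$ grid sinusoids correct the other coefficients. Hence

$$\mathbb P(n_*\le L-m)\ge\mathbb P\big(\mathrm{Bin}(L-1,\tfrac12)\ge4m-2\big).\tag{4}$$

For $m=\lfloor(1/8-\varepsilon)L\rfloor$ the right side tends to one. Appending a sample cannot decrease $n_*$, which takes care of odd $N$. We conclude that $\rho\le7/16$.

## 4 From approximate fits to exact ones

The next lemma says that a random point close to a semialgebraic set usually agrees exactly, in most coordinates, with some point of that set. We use the bound of Milnor (1964): a real algebraic set in $\mathbb R^v$ defined by equations of degree at most $D$ has at most $D(2D-1)^{v-1}$ connected components.

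**Lemma 1.** *Let $A\subset\mathbb R^d$ be a coordinate projection of such a set, with $D\ge2$. Let $g$ be standard Gaussian in $\mathbb R^d$, let $0<\eta<1$, and let $j\ge33\eta d$. Consider the event that $A$ has a point within $\eta$ of $g$ in every coordinate, but no point that differs from $g$ in at most $j$ coordinates. Its probability is at most*

$$15d^2\eta^{-1}3^d(2D)^{v+1}(33\eta d/j)^j+2de^{-d^2/2}.$$

*Proof.* The last term allows us to assume $\max|g_i|\le d$. Put

$$\Phi(a)=\|a-g\|_1+3\eta\,\#\{i:a_i\ne g_i\}.$$

On the event, $\inf_A\Phi\le4\eta d$. Choose $a\in A$ with $\Phi(a)<\inf_A\Phi+\eta$. Let $J=\{i:a_i\neq g_i\}$, so that $|J|>j$. Put $s_i=\operatorname{sign}(a_i-g_i)$, and take $b\in\eta\mathbb Z$ with $0\le b-\sum_Js_ia_i<\eta$. Consider

$$A'=\Big\{a'\in A:\ a'_i=g_i\ (i\notin J),\ \ \sum_Js_ia'_i\le b\Big\}.$$

The component of $A'$ containing $a$ stays in the orthant $s_i(a_i'-g_i)>0$, $i\in J$. Otherwise it would contain a boundary point $a'$ of this orthant, and then $\Phi(a')<\Phi(a)+\eta-3\eta<\inf_A\Phi$. Consequently, the whole component is within $\ell^1$-distance $6\eta d$ of $g$.

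Now fix $J$, the signs, $b$, and the $g_i$ with $i\notin J$. Then $A'$ is fixed. By Milnor's bound, with one slack variable, it has at most $(2D)^{v+1}$ components. Choose a point in each. The remaining coordinates of $g$ fall within $6\eta d$ of a given point with probability at most

$$(12\eta d)^{|J|}/|J|!\le(33\eta d/j)^j.$$

There are at most $3^d$ choices of $J$ and the signs, and at most $15d^2/\eta$ choices of $b$. ∎

## 5 Sharpness of the threshold

We now prove (b). The idea is that a good fit to a long series yields nearly exact fits to short series formed from narrow frequency bands. Large clusters of frequencies can influence distant bands, and a harmonic majorant will account for this influence.

Deleting a sample cannot increase $\chi_n^2$, so it suffices to treat even $N$. In this section take $t=0,\dots,N-1$, and put

$$w(\zeta)=e^{2\pi i(\zeta-1/2)/N},\qquad G_k=\sqrt{2/N}\sum_tx_t\,w(k)^t .$$

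For $1\le k\le N/2$, the real and imaginary parts of the $G_k$ are independent standard Gaussians. Also $G_{1-k}=\overline{G_k}$ and $G_{k+N}=G_k$.

Let $n=\lfloor\alpha N\rfloor$ with $\alpha<\rho$, and suppose that $\mu\in\mathcal M_n$ satisfies $\|x-\mu\|^2<cN$. After a small perturbation, its amplitudes are non-zero and its frequencies are distinct, interior to $(0,\pi)$ and off the odd grid. Since $w(k)^N=-1$, summing geometric series shows that the transform of $\mu$ is $F(k)$, where

$$F(\zeta)=p(w)/q(w),\qquad \deg p<\deg q=2n.$$

Here $p,q$ are coprime, and $q$ has simple roots on the unit circle. So $F$ has $2n$ real, non-integer poles per period.

By the Fejér–Riesz theorem, $|p|^2+|q|^2=|P|^2$ on the circle, for a polynomial $P$ of degree $2n$ with roots outside the closed disc. Put $U(\zeta)=\log|P(w)/q(w)|$, and write $\zeta=\xi+iy$. For $y\ge0$, the maximum principle gives

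$$U\ge0,\qquad|F(\zeta)|,\,|F(\bar\zeta)|\le e^{U(\zeta)},\qquad U(k)=\tfrac12\log(1+|F(k)|^2).$$

Define $\nu_0$ and $\nu_\infty$ by the sum

$$\frac1\pi\sum_\lambda\frac{\operatorname{Im}(\zeta-\lambda)}{|\zeta-\lambda|^2},$$

taken over the zeros of $P(w(\zeta))$ and over the poles of $F$, respectively. Both functions are positive and harmonic for $y>0$. Both have mean $2n/N$ on each horizontal line, and

$$\partial_yU=\pi(\nu_0-\nu_\infty).\tag{5}$$

Call a pair of integers $(k_0,\ell)$ *$\delta$-regular* if $\ell\ge1/\delta$ and the following three conditions hold.

**(R1)** For $|k-k_0|\le\ell^2$, we have $|G_k|\le\ell$ and $|F(k)-G_k|\le e^{-\ell}$.

**(R2)** For each integer $\ell'\in[\ell/2,\ell^2]$, the series

$$x'_t=\ell'^{-1/2}\operatorname{Re}\sum_{k=1}^{\ell'}(-1)^kG_{k_0+k}\,e^{i\pi(k-1/2)t/\ell'},\qquad-\ell/2<t\le\ell/2,$$

is at distance greater than $e^{-\sqrt\ell}$ from all sums of at most $(\rho-\delta)\ell$ sinusoids.

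**(R3)** The integral of $|\nabla\nu_0^{1/4}|^2+|\nabla\nu_\infty^{1/4}|^2$ over the rectangle $|\xi-k_0|\le\ell/\delta$, $\delta\ell\le y\le\ell/\delta$ is at most $\delta$.

**Lemma 2.** *Fix $b_1<2\rho$ and $K$. If $\delta$ is small enough, no $\delta$-regular pair satisfies both $\nu_0(k_0+i\ell)\le b_1$ and $\nu_\infty(k_0+i\ell)\le K$.*

*Proof.* Take a sequence of counterexamples with $\delta\to0$, translated so that $k_0=0$. By Harnack's theorem and (R3), along a subsequence $\nu_0(\ell\zeta)$ and $\nu_\infty(\ell\zeta)$ converge locally uniformly to constants $b\le b_1<1$ and $a$. Put $\tau=b-a$.

By (5) and positivity, along a further subsequence $U(\ell\zeta)/\ell$ tends either to $+\infty$ or to $u_0+\pi\tau y$ with $u_0,\tau\ge0$. Choose $y_0=o(\ell)$ with $y_0/\ell$ decreasing so slowly that this convergence holds down to height $y_0$, uniformly for $|\xi|\le R\ell$, for every fixed $R$. For $\bullet=0,\infty$ put

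$$D_\bullet(\xi)=\pi\int_0^{y_0}\nu_\bullet(\xi+is)\,ds.$$

The value $\nu_\bullet(is+i\ell)$ is bounded and is the Poisson integral of $\nu_\bullet(\cdot+is)$. Hence

$$\int_{|\xi|\le R\ell}D_\bullet(\xi)\,d\xi=O(y_0\ell)=o(\ell^2).\tag{6}$$

*First case: the limit is $+\infty$, or $u_0>0$.* By (R1), $U(k)=O(\log\ell)$. So (5) gives $D_0(k)\ge c\ell$ for all integers $|k|\le R\ell$.

If no zero lies at distance less than $1/2$ from $k$, termwise comparison gives $D_0(k)\le4D_0(\xi)$ for $|\xi-k|\le1/2$. By (6), only $o(\ell)$ integers are of this kind. Each of the others has its own nearby zero. Therefore

$$b\ge\frac1\pi\int_{-R}^R\frac{d\xi}{1+\xi^2}$$

for every $R$. This contradicts $b<1$.

*Second case: $u_0=0$.* Here $0\le\tau<1$. Fix $0<\beta<\min(1-\tau,1/10)$ and put $\ell'=\lceil\ell/(2(1-\tau-\beta))\rceil$.

Let $\Psi$ be the indicator of $[\beta\ell,\ell'-\beta\ell]$ convolved with the Gaussian density of variance $\ell$. It is entire, and $|\Psi(\xi+iy)|\le e^{y^2/2\ell}\Psi(\xi)$.

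Take a rectangle with horizontal sides $y=\pm\beta\ell$, and with vertical sides at abscissae in $(-\beta\ell,0)$ and $(\ell',\ell'+\beta\ell)$. By (6), these abscissae can be chosen at distance at least $1/4$ from the integers and with $D_\infty=o(\ell)$. For $0\le y\le y_0$, (5) gives $U(\xi+iy)\le U(\xi+iy_0)+D_\infty(\xi)$. Thus $|F|\le e^{\pi\tau|y|+o(\ell)}$ on the whole contour.

For $|t|\le\ell/2$, integrate

$$\frac{\pi F(\zeta)\Psi(\zeta)}{\sin\pi\zeta}\,e^{i\pi(\zeta-1/2)t/\ell'}$$

around the contour. Its modulus is at most

$$\Psi(\xi)\exp\big(y^2/2\ell-\pi\beta|y|+o(\ell)\big)\le e^{-\beta^2\ell/3}.$$

The real part of the residue at each pole of $F$ is a sinusoid in $t$. The residues at the integers give $\sqrt{\ell'}\,x'_t$ up to exponentially small errors, apart from at most $4\beta\ell+2$ terms near the two ends. Each of these terms is corrected by one more sinusoid.

Since $\nu_\infty(\ell\zeta)\to a$, the rescaled counting measure of the poles converges vaguely to $a\,d\xi$. So the rectangle contains at most $a(\ell'+2\beta\ell)+o(\ell)$ poles. Condition (R2) now forces

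$$\rho\le\frac a{2(1-\tau-\beta)}+6\beta .$$

Letting $\beta\to0$ gives $b=a+\tau\ge2\rho(1-\tau)+\tau\ge2\rho$, again a contradiction. ∎

To finish the proof of (b), we show that regular pairs are abundant. Choose $2\alpha<b_1<2\rho$, and put $\gamma=1-2\alpha/b_1$ and $K=4/\gamma$. Take $\delta<\min(\gamma/6,\rho)$ as in Lemma 2.

Fix $\lceil2\delta^{-4}\rceil$ large scales $\ell$, with disjoint intervals $[\delta\ell,\ell/\delta]$, such that $\mathbb En_*\ge(\rho-\delta/4)\ell$ for noise of length $\ell$. They exist by the definition of $\rho$, and they do not depend on $N$.

Except for $k_0$ within $\ell^2+1$ of a multiple of $N/2$, each series $x'$ is white noise of length $\ell$. Apply Lemma 1 to it in a real Fourier basis, with $\eta=e^{-\sqrt\ell}$ and $j=\lfloor\delta\ell/2\rfloor$. Using $\cos\omega_j,\sin\omega_j,A_j,B_j$ as variables, we have $v,D=O(\ell)$. A failure of (R2) therefore implies $n_*(x')\le(\rho-\delta/2)\ell$, outside an event of probability $e^{-c\ell^{3/2}}$. By (1), this inequality has exponentially small probability.

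So (R2) and the bound $|G_k|\le\ell$ fail with probability at most $\delta/2$. These events have finite range of dependence in $k_0$. With probability tending to one, they fail for a fraction at most $\delta$ of the $k_0$, at each chosen scale. The rest of the argument is deterministic.

We have $\sum_{k=1}^N|F(k)-G_k|^2<2cN$. For small $c$, the remaining part of (R1) therefore fails for a fraction at most $\delta$.

For (R3), let $I(y)$ be the horizontal mean of $\sqrt{\nu_\bullet}$. Then $0\le I\le1$, and $-I''$ is four times the mean of $|\nabla\nu_\bullet^{1/4}|^2$. Concavity gives $\int_0^\infty y(-I'')\,dy\le1$. At one of the chosen scales, the integral in (R3) thus has average at most $\delta^2$ over $k_0$. At that scale (R3) fails for a fraction at most $\delta$.

Finally, Harnack's inequality bounds the average of $\nu_\bullet(k_0+i\ell)$ over $k_0$ by $2\alpha e^{1/\ell}$. By Markov's inequality, a fraction at least $\gamma/2>3\delta$ of the $k_0$ satisfy both inequalities of Lemma 2. One of them is regular, which is impossible. Hence no such $\mu$ exists, and (b) is proved.

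## 6 Real roots at the critical order

When parameters and data are equal in number, the polynomial $q$ is uniquely determined. We show that it is exponentially unlikely to have nearly all its roots real. First we need a growth estimate.

**Lemma 3.** *Given $0<\kappa\le1\le R$ and $\varepsilon>0$, there is $K$ with the following property. Let $V$ be a complex space of polynomials of degree at most $2N$, with $\dim V\le4$. Let $\Sigma\subset\mathbb R$ be $\kappa$-separated. Then all but $\varepsilon N$ points $\sigma\in\Sigma$ satisfy*

$$\max_{|\zeta-\sigma|=2R}|f|\le K\max_{|\zeta-\sigma|=R}|f|\qquad\text{for all }f\in V.$$

*Proof.* Let $W_i$ be the Wronskian of the first $i$ elements of a basis of $V$, with $W_0=1$. Put $\varphi_i=W_i'/W_i-W_{i-1}'/W_{i-1}$. By the Frobenius–Pólya factorization, for $f\in V$ the recursion

$$f_0=f,\qquad f_i=f_{i-1}'-\varphi_if_{i-1}$$

ends with $f_{\dim V}=0$.

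The Wronskians have at most $20N$ zeros $\lambda$ in total. On the real axis, $1/(\xi-\lambda)$ is a combination of a Poisson kernel (or a point mass) and its Hilbert transform. Kolmogorov's inequality bounds the measure of the set where the Hilbert transform of a measure exceeds $T$ by $C/T$ times its total variation. Hence $\max_i|\varphi_i|>T$ on a set of measure at most $CN/T$. Also

$$\sum_{\sigma\in\Sigma}\sum_\lambda(1+|\lambda-\sigma|^2)^{-1}\le CN.$$

For large $T$, all but $\varepsilon N$ points $\sigma$ therefore have two properties. The inner sum above is at most $T$, and $\max_i|\varphi_i|\le T$ on at least half of the interval $|\xi-\sigma|<\kappa/2$.

Such a $\sigma$ has boundedly many zeros within distance $4R$. We can thus choose a real $\xi$ in this interval with $\max_i|\varphi_i(\xi)|\le T$, at distance at least $c$ from all zeros. We can also choose a circle about $\sigma$, of radius between $2R$ and $3R$, and a segment joining $\xi$ to it, both at distance at least $c'$ from the zeros.

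On this path, and on a small disc about $\xi$,

$$|\varphi_i(\zeta)-\varphi_i(\xi)|\le\sum_\lambda\frac{|\zeta-\xi|}{|\zeta-\lambda||\xi-\lambda|}\le C.$$

Cauchy's estimates bound every $|f_i(\xi)|$ by $C\max_{|\zeta-\sigma|=R}|f|$. Gronwall's inequality carries this bound along the path. The maximum principle completes the proof. ∎

Call a set of real roots in $[-1,1]$ *$\kappa$-spread* if its members are at distance at least $\kappa/N$ from each other and from the nodes.

**Lemma 4.** *For every $\kappa\in(0,1)$ there is $\varepsilon>0$ such that the following holds for large $N$. Let $u_1,\dots,u_L\in[-1,1]$ be any distinct nodes, with $3\le3m\le L\le N$. Let $h_{rk}$ be independent centred Gaussians with any positive variances. Almost surely the system*

$$\sum_kh_{rk}\,q(u_k)\,u_k^s=0\qquad(r=1,2;\ 0\le s<m)\tag{7}$$

*has, up to a factor, exactly one non-zero solution of degree at most $2m$. The probability that it has both at most $\varepsilon N$ conjugate pairs of non-real roots and a $\kappa$-spread set of at least $\kappa N$ roots is at most $e^{-\varepsilon N}$.*

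*Proof.* Rescale $u$ by the factor $N$, so that the separation becomes $\kappa$. Constants in this proof depend only on $\kappa$.

*Uniqueness.* For monic $q$ of degree $2m$, (7) is a linear system with matrix

$$H=\Big(\sum_kh_{rk}u_k^{s+i}\Big)_{(r,s),\ 0\le i<2m}.$$

It involves the moments of orders $0,\dots,3m-2$ of the two weight vectors. These moments are arbitrary once there are $3m-1$ nodes. If the only non-zero ones have order $m-1$ for $r=1$ and $2m-1$ for $r=2$, then $H$ is invertible. Hence $\det H\ne0$ almost surely, which proves uniqueness.

The same argument for the weights $h_{rl}(u_l-u_k)$, $l\neq k$, shows that $q(u_k)\ne0$ almost surely.

*The density of the roots.* Put $Y_{rk}=h_{rk}q(u_k)$. By (7), both vectors $Y_r$ lie in the fixed subspace annihilating polynomials of degree less than $m$. The change of variables $h\leftrightarrow(q,Y)$ is one-to-one almost everywhere. From

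$$q(u_k)\,dh_{rk}=dY_{rk}-h_{rk}\,dq(u_k),$$

its Jacobian is a constant times $|\det H|\prod_kq(u_k)^{-2}$.

Let $\Omega=\prod_k(u-u_k)$, and define polynomials $p_r$, depending only on $Y$, by $p_r/\Omega=\sum_kY_{rk}/(u_k-u)$. Then

$$\sum_k\frac{Y_{rk}u_k^s}{u_k-\lambda}=\frac{\lambda^sp_r(\lambda)}{\Omega(\lambda)}\qquad(s<m).$$

Let $\lambda_1,\dots,\lambda_{2m}$ be the roots of $q$, and $\Delta$ their Vandermonde determinant. Expanding $u^i/q(u)$ in partial fractions gives

$$|\det H|=\frac{|D|}{|\Delta|\prod_k|q(u_k)|},\qquad D=\det\big(\lambda_j^sp_r(\lambda_j)\big)_{(r,s),\,j}.$$

Suppose there are $\nu$ non-real pairs. Take as coordinates the real roots and the roots in the upper half-plane. Passing to these coordinates contributes the Jacobian $2^\nu|\Delta|$. The joint density of $Y$ and the unordered roots is therefore proportional to

$$2^\nu|D|\prod_k|q(u_k)|^{-3}e^{-E_k/2},\qquad E_k=\sum_r\frac{Y_{rk}^2}{q(u_k)^2\operatorname{Var}h_{rk}}.\tag{8}$$

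The sum $\sum_kE_k$ is chi-square with $2L$ degrees of freedom. It exceeds $8N$ with probability at most $e^{-N}$.

*Choosing pairs of roots.* Consider a configuration with $D\neq0$, with $\sum E_k\le8N$, and with a spread set of at least $\kappa N/2$ roots. Group consecutive members of this set into disjoint pairs. At least $\kappa N/8-1$ pairs have length at most $B=16/\kappa$. Their midpoints $\sigma$ are $\kappa$-separated.

Write $\mathcal P_j$ for the polynomials of degree less than $j$. Let $V$ consist of the elements of $p_1\mathcal P_{m+2}+p_2\mathcal P_{m+2}$ that vanish at all roots of $q$. Since $D\ne0$, these $2m$ conditions are independent, so $\dim V\le4$.

Apply Lemma 3 with $R=B+3$, and then Markov's inequality. We obtain at least $\kappa N/10$ *good* pairs, whose midpoints satisfy the conclusion of Lemma 3 and

$$\sum_k\frac{1+E_k}{1+d_k^2}\le C,\qquad d_k=u_k-\sigma.\tag{9}$$

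*Moving one pair.* Keep $Y$ and the other roots fixed. Replace a good pair $\lambda_1,\lambda_2$ by $\zeta,\bar\zeta$, where $\zeta=\sigma+\xi+iy$, $|\xi|\le1$ and $1\le y\le2$.

This multiplies $q(u_k)$ by a factor $r_k$ with $1/C\le|r_k|\le C$ and

$$\log|r_k|=-\frac{2\xi d_k}{1+d_k^2}+O\Big(\frac1{1+d_k^2}\Big).$$

The logarithm of the product in (8) changes by

$$\sum_k\big[(E_k-3)\log|r_k|+O(E_k\log^2|r_k|)\big]=\xi T+O(1).$$

Here we used (9), and $T$ does not depend on $\zeta$. Restrict $\zeta$ to a unit square $S$, with $0\le\xi\le1$ or $-1\le\xi\le0$, on which $\xi T\ge0$. The product then falls by at most a constant factor.

Next let $\phi_1,\phi_2\in p_1\mathcal P_m+p_2\mathcal P_m$ satisfy $\phi_i(\lambda_j)=\delta_{ij}$ at all $2m$ roots. The move multiplies $D$ by $\Theta(\zeta,\bar\zeta)$, where

$$\Theta(\zeta,\zeta')=\phi_1(\zeta)\phi_2(\zeta')-\phi_2(\zeta)\phi_1(\zeta'),\qquad\Theta(\lambda_1,\lambda_2)=1.$$

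For every $\phi$ in the span of $\phi_1,\phi_2$, the polynomial $(u-\lambda_1)(u-\lambda_2)\phi$ belongs to $V$. The quadratic factor is larger on the outer circle than on the inner one, so $\phi$ also satisfies the inequality of Lemma 3. Applying it in each variable, the maximum of $|\Theta|$ on the bidisc of radius $2R$ is at most $K^2$ times its maximum on the bidisc of radius $R$. The latter is at least one.

It follows that

$$\int_S|\Theta(\zeta,\bar\zeta)|\,d\xi\,dy\ge c.$$

Otherwise, normalization and Montel's theorem would give a non-zero holomorphic function of two variables vanishing on an open piece of $\{(\zeta,\bar\zeta)\}$, which is impossible. Thus the new density, integrated over $S$, is at least $c$ times the old density.

*Counting the moves.* Let $\mathcal A_j$ be the event that there are at most $\varepsilon N+j$ non-real pairs and a spread set of at least $\kappa N-2j$ roots. Take $\varepsilon\le\kappa/8$ and $j<2\varepsilon N$. A move sends $\mathcal A_j$ into $\mathcal A_{j+1}$.

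To undo a move, we choose one of at most $4\varepsilon N$ non-real pairs, and then choose $(\lambda_1,\lambda_2)$ in a region of area at most $2B$. Summing the last inequality over good pairs and integrating gives

$$\frac{\kappa N}{10}\,\mathbb P\Big(\mathcal A_j,\ \sum_kE_k\le8N\Big)\le C\varepsilon N\,\mathbb P(\mathcal A_{j+1}).$$

For small $\varepsilon$ this yields $\mathbb P(\mathcal A_j)\le e^{-N}+e^{-1}\mathbb P(\mathcal A_{j+1})$. Iterating,

$$\mathbb P(\mathcal A_0)\le2e^{-N}+e^{-2\varepsilon N}\le e^{-\varepsilon N}.\qquad∎$$

## 7 Failure of the parameter count

We must still allow for $\delta N$ spare components. Let $n=\lfloor(1/3+\delta)N\rfloor$. For even $M$, divide $[0,\pi]$ into $MN$ equal cells. Each cell is at distance at least $\pi/2N$ from one of the two grids, and we call it *remote* from that grid. A cell is *odd* if it contains an odd number of the frequencies of $\mu$.

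**Lemma 5.** *Let $0<\varepsilon\le1/24$, let $M$ be a sufficiently large even integer depending on $\varepsilon$, and let $0<\delta\le\varepsilon/20$. With probability tending to one, every $\mu\in\mathcal M_n$ with $\|x-\mu\|\le1/N$ and with no frequency at a cell end has at least $n-2\varepsilon N$ odd cells.*

*Proof.* Otherwise there are more than $\varepsilon N$ disjoint pairs of frequencies, each pair lying in one cell. Among them, $s=\lceil\varepsilon N/2\rceil$ pairs are remote from the same grid. Use that grid in (2).

Replace both frequencies in each of these pairs by their mean. This changes $q$ into $\tilde q=q_0q_1^2$, with $q_0,q_1$ monic and $\deg q_1=s$. The signs at the nodes are preserved. For $\theta,\omega\in[0,\pi]$,

$$\big|\partial_\omega^2\log|\cos\theta-\cos\omega|\big|\le\frac{\pi^2}{2(\theta-\omega)^2}.$$

Hence $\sum_k|\log(q/\tilde q)(u_k)|\le CN/M^2$, with $C$ absolute.

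We may assume $\|\mu\|^2\le2N$. Outside $CN/M$ coordinates we then have $|\log(q/\tilde q)(u_k)|\le1/M$ and $|\langle\mu,e_{rk}\rangle|\le\sqrt M$. In the remaining coordinates, the vector

$$a_{rk}=\gamma_{rk}\,p_r(u_k)\big/(q_0q_1^2)(u_k)$$

is within $3M^{-1/2}$ of $g$.

Let $A$ be the set of all vectors of this form. It is a smooth image of an open subset of $\mathbb R^{3n-s}$. Introducing the reciprocals of the denominators as variables, it is also a projection of an algebraic set with $D=4$ and $v\le3N$.

Take $M$ so large that $C/M\le\varepsilon/8$. Apply Lemma 1 on every set of at least $2L-\varepsilon N/8$ coordinates, with $j=\lfloor\varepsilon N/8\rfloor$ and $\eta=3M^{-1/2}$. For large $M$ each failure probability is at most $4^{-N}$, so we can sum over all sets and both grids.

We obtain a point of $A$ that agrees with $g$ in at least $N-2-\varepsilon N/4>3n-s$ coordinates. By the dimension of $A$, this has probability zero. ∎

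We now fix the constants in order. First take $M_0$ from Lemma 5 for $\varepsilon=1/24$, and call its cells *coarse*. A fit as in that lemma has at least $N/4$ odd coarse cells, of which at least $N/8$ are remote from one grid.

Discard those among the first and last $\lceil N/64\rceil$ coarse cells, and keep every second one of the rest. At least $N/24$ cells remain. Their images under the cosine are at distance at least $\kappa/N$ from each other and from the nodes of that grid, for an absolute constant $\kappa\le1/48$.

For this $\kappa$, take $\varepsilon\le1/24$ from Lemma 4. Take a multiple $M$ of $M_0$ for which Lemma 5 holds with this $\varepsilon$. Finally, let $\delta$ be small.

Suppose that $x\in\mathcal M_n$, with polynomial $q$, and that both conclusions of Lemma 5 hold. Move the frequencies slightly into the interiors of cells, obtaining a polynomial $q^\circ$. Let $\sigma_i$ be its sign at $v_i=\cos(\pi i/MN)$, for $0\le i\le MN$. If the move is small enough, Lemma 5 applies to it, and $\sigma_iq(v_i)\ge0$ for all $i$.

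Use the grid selected above, and put $m=L-n$. For $\deg f\le L-2$ we have $\sum_kf(u_k)/\Omega'(u_k)=0$, where $\Omega=\prod_k(u-u_k)$. So (2) gives

$$\sum_k\frac{g_{rk}}{\gamma_{rk}\Omega'(u_k)}\,q(u_k)\,u_k^s=0\qquad(r=1,2;\ 0\le s<m).\tag{10}$$

Consider the polynomials of degree at most $n$ that satisfy (10) and have the weak signs $\sigma_i$ at the $v_i$. They form a non-zero pointed polyhedral cone. Let $\tilde q$ span an extreme ray. Since (10) has only $2m$ equations, $\tilde q$ vanishes on a set $S$ of $n-2m$ of the points $v_i$. For large $N$,

$$0\le|S|=3n-2L\le3\delta N+2.$$

Write $\tilde q=q_0\prod_{v\in S}(u-v)$, so that $\deg q_0\le2m$. Then $q_0$ solves (7) on the nodes outside $S$, with weights

$$h_{rk}=\frac{g_{rk}\prod_{v\in S}(u_k-v)}{\gamma_{rk}\Omega'(u_k)}.$$

There are at least $L-|S|=3m$ such nodes. For each fixed grid and fixed $S$, these weights satisfy the assumptions of Lemma 4.

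The signs force $\tilde q$ to have a root in the closed image of each selected coarse cell. So $q_0$ has a $\kappa$-spread set of at least $N/24-|S|\ge\kappa N$ roots.

Moreover, for every $t>0$, the polynomial $\tilde q+tq^\circ$ changes sign across each of the at least $n-2\varepsilon N$ odd fine cells. Let $t\to0$. By Hurwitz's theorem, $\tilde q$ has at least $n-2\varepsilon N$ real roots, counted with multiplicity. Hence $q_0$ has at most $\varepsilon N$ non-real pairs.

This is the event bounded in Lemma 4. Summing over the two grids and all $S$ gives

$$\mathbb P(x\in\mathcal M_n)\le o(1)+2\binom{MN+1}{3n-2L}e^{-\varepsilon N},$$

where we take the larger binomial coefficient for the two grids. For small $\delta$ the right side tends to zero. By part (a), $\rho\ge1/3+\delta$. This completes the proof of the theorem. ∎

## 8 Some further extensions

A floating mean or a polynomial trend does not move the threshold. Polynomials of degree less than $2s$ lie in the closure of $\mathcal M_s$, as is seen by letting $s$ distinct frequencies tend to zero. The residual of the $n$-frequency model with such a trend therefore lies between $\chi^2_{n+s}$ and $\chi^2_n$. The theorem holds with the same $\rho$ whenever $s=o(N)$.

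Similarly, adding $o(N)$ true sinusoids to the data shifts the required number of components by at most $o(N)$. This holds for any amplitudes and any frequencies. Multiplying the noise by an unknown constant leaves $n_*$ unchanged.

## 9 Conclusions

On evenly sampled white noise, the multi-frequency periodogram saturates at $\rho N$ components. For $n\sim\alpha N$ with $\alpha<\rho$, the normalized maximum $\sup z_3$ is $O(N)$. For $\rho<\alpha<1/2$ it is infinite. Both statements hold with probability tending to one.

Neither count of residual degrees of freedom survives in this regime. The count $N-3n$ reaches zero while a positive fraction of the variance is still unexplained. The count $N-2n$ is still at least $N/8-o(N)$ when the residuals vanish.

We have not determined $\rho$. The upper bound comes with the explicit finite-sample inequality (4), but our proof gives no useful numerical value for the gap above $1/3$. Finding $\rho$, and its counterpart for uneven sampling, remains open.
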